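# The Minimax Loss of Stochastic Federated Learning With Unequal Work Nodes Under a Time Budget

Claude

*Autonomous unpublished manuscript*

***Abstract*— The work nodes of a federated learning (FL) system differ in speed, gradient noise and data, and every aggregation costs time. Asynchronous-adaptive schemes give each node its own number of local iterations and tune these numbers against an upper bound for federated averaging. We ask for the smallest loss that any algorithm can guarantee within a time budget. For smooth convex losses with bounded gradient divergence and stochastic gradients, we determine this loss up to universal constants. The result covers every number of nodes and all weights, speeds, noise levels and aggregation costs, and the lower bound holds for all randomized algorithms. An optimal scheme gives each node one of three roles: it trains locally, it corrects the training of the best node, or it supplies mini-batch gradients. For identical devices we obtain the minimax rate of intermittent communication under bounded gradient divergence, which also removes the logarithmic gap known for identical data.**

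***Index Terms*— Federated learning, heterogeneous systems, stochastic convex optimization, time complexity, lower bounds.**

## I. Introduction

Hospitals that cannot pool their X-ray images can still train a common model by FL [1]. Each device, or work node, computes on its own data, and a parameter server periodically combines the results. When the devices are unequal, a fixed number of local iterations leaves the fast ones idle.

Cheng, Luo, Xiong and Wu [2] proposed Asynchronous-Adaptive FL (AAFL) to use this idle time. Node $i$ performs its own number $\tau_i$ of iterations at cost $c_i$ each, a round lasts $\max_i c_i\tau_i+b$, and the goal is the smallest final loss within a budget $T$. They choose the $\tau_i$ by approximately minimizing an upper bound for federated averaging. That bound does not vanish as the number of rounds grows, and it does not show what the budget makes possible.

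In this paper we solve the time-budget problem over all algorithms. The main contributions are as follows:

- We give a four-term formula for the minimax loss, with no logarithmic factors (Theorem 1).
- We attain it by a scheme in which each node takes the cheapest of three roles (Theorem 2).
- We prove matching lower bounds (Theorems 3–5). They show that a weak node can rely on its own iterations or on its similarity to a strong node, and gains only a constant factor from using both.

Table I lists the notation. Section II reviews related work, and Section III states the problem and the main result. Section IV presents the scheme, Section V proves its optimality, and Section VI concludes.

TABLE I: MAIN NOTATION

| Symbol | Meaning |
|---|---|
| $F_i,\ p_i$ | Loss and weight of node $i$ |
| $\beta,\ \delta,\ R$ | Smoothness, gradient divergence, bound on the norm of a minimizer |
| $c_i,\ \sigma_i^2$ | Time and variance of one stochastic gradient at node $i$ |
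| $b,\ T$ | Aggregation time, time budget |
| $K,\ n_i$ | Bounds on the number of rounds and on the gradients of node $i$ |
| $e_i$ | Rate of node $i$ working alone on its own loss |

## II. Related Work

Control of the aggregation frequency under a budget was studied by Wang *et al.* [3], and [2] extends it to node-specific iteration counts. Aggregation rules for unequal counts appear in [4], [5]. These works analyze particular algorithms.

For $N$ identical nodes with identical data, Woodworth *et al.* [6] found the minimax rate up to a factor $\log^2N$. Under uniformly bounded gradient divergence, local SGD is analyzed in [7], [8]. The algorithm-independent lower bounds of [7], [9] constrain the divergence only at the optimum and concern zero-respecting algorithms. For nonsmooth losses, Arjevani and Shamir [10] showed that order $\delta/\epsilon$ rounds are necessary, and Zhang and Jaillet [11] gave a matching method. These results anticipate our communication term.

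For unequal speeds and free communication, Tyurin and Richtárik [12] found optimal times for identical data and for unrelated data. Tyurin [13] showed that similarity does not bridge the two cases at high accuracy. Aggregation costs are included in the study of local SGD in [14]. Under Hessian similarity, gradient sliding makes communication and computation optimal simultaneously [15]. We show that the analogous statement fails under gradient divergence with unequal speeds.

Our scheme builds on accelerated stochastic approximation [16], [17], sliding [18], consensus penalties [19], and the use of one node's loss as a surrogate [15]. Our lower bounds build on Nemirovski's maximum-type function [20], alternating chains [10], random rotations [21], [22], probabilistic chains [6], [23], and local smoothing [24]. To our knowledge, the formula of Theorem 1 and the constructions of Appendices D and E have not been published.

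## III. Preliminaries and Definitions

### A. Loss Function

There are $N$ work nodes with weights $p_i>0$ that sum to one. The global loss is $F=\sum_ip_iF_i$ on $\mathbb R^d$. Unmarked norms are Euclidean, and $\lesssim,\gtrsim,\asymp$ hide universal constants.

*Assumption 1:* Each $F_i$ is convex and $\beta$-smooth, and $F$ has a minimizer $w^*$ with $\|w^*\|\le R$. For all $i$ and $w$,
$$\|\nabla F_i(w)-\nabla F(w)\|\le\delta .$$
A *call* by node $i$ at $w$ returns an unbiased estimate $\widehat\nabla F_i(w)$ of $\nabla F_i(w)$ with variance at most $\sigma_i^2$. Different calls use independent noise.

### B. Federated Algorithms

In round $k$, node $i$ makes $\tau_i^k\ge1$ calls. Its query points and its decision to stop may depend on shared random bits, on all answers from earlier rounds, and on its own answers in this round. The output $\hat w$ may depend on everything. As in [2], every run must satisfy
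$$\sum_k\Big(\max_ic_i\tau_i^k+b\Big)\le T.\tag{1}$$
Hence there are at most $K$ rounds, and node $i$ makes at most $n_i$ calls, where
$$K\triangleq\frac{T}{b+\max_ic_i},\qquad n_i\triangleq\frac T{c_i}\ge K .$$

### C. Problem Formulation

We seek
$$\mathcal E\triangleq\sup_d\ \inf_{\text{algorithms}}\ \sup_{\text{losses, oracles}}\ \mathbb EF(\hat w)-F(w^*).\tag{2}$$
For a node $i$ and a probability vector $q$, define
$$e_i\triangleq\frac{\beta R^2}{n_i^2}+\frac{\sigma_iR}{\sqrt{n_i}},\qquad \Sigma(q)\triangleq\Big(\sum_i\frac{q_i^2\sigma_i^2}{n_i}\Big)^{1/2}+\delta\|q-p\|_1 .$$

***Theorem 1:*** *If $K\ge6$, then $\mathcal E\asymp\mathcal E_{\rm best}+\mathcal E_{\rm slow}+\mathcal E_{\rm comm}+\mathcal E_{\rm stat}$, where*
$$\begin{aligned}
\mathcal E_{\rm best}&=\min\Big\{\min_ie_i,\ \frac{\beta R^2}{K^2}\Big\},\\
\mathcal E_{\rm slow}&=\sum_ip_i\min\Big\{e_i,\ \frac{\delta R}{\sqrt K},\ \frac{\beta R^2}{K^2}\Big\},\\
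\mathcal E_{\rm comm}&=\big(1-\max_ip_i\big)\min\Big\{\frac{\delta R}{K},\ \frac{\beta R^2}{K^2}\Big\},\\
\mathcal E_{\rm stat}&=\min\Big\{\beta R^2,\ R\min_q\Sigma(q)\Big\}.
\end{aligned}$$

*Proof:* The upper bound is proved in Section IV-C and the lower bound in Section V-B. □

## IV. Our Proposed Scheme

### A. Control Algorithm

Fix a probability vector $q$ and declare each node a *solver*, a *follower* or a *sampler*. Solvers train locally. Node 1 also trains in place of the followers, who correct its result. Samplers supply gradients at a common point.

If there are solvers, node 1 is one of them and forms group 1 together with the followers. Every other solver $j$ forms group $j$ by itself. If there are no solvers, all nodes are samplers and group 1 is empty.

Let $f_j$ be the sum of $q_iF_i$ over group $j$, and let $Q_j$ be the sum of its weights $q_i$. Define $f_0,Q_0$ in the same way for the samplers. Sums over $j$ run over the groups. Set
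$$M=\lfloor K/6\rfloor,\qquad\tau_i=\lfloor n_i/K\rfloor,\qquad\mu=\delta\|q-p\|_1/R,$$
$$\Delta=2\delta\sum_{i\text{ follower}}q_i,\qquad\nu^2=\sum_i\frac{q_i^2\sigma_i^2}{\tau_i},\qquad\chi_j=\frac{2Q_j\sigma_j}{\sqrt{\tau_j}}+(6\Delta+\nu)\mathbf 1_{j=1}.$$
Let $\omega_j=\delta\sum_{i\in\text{group }j}q_i\min\{1,(1-p_i)/p_i\}$, except that $\omega_1=0$ when there is only one group. Finally, let
$$\lambda_j=\frac{4Q_j\beta}{\tau_j^2}+\frac{\omega_jM}{R}+\frac{\chi_jM^{3/2}}{R}+2(Q_0\beta+\mu)\mathbf 1_{j=1}.\tag{3}$$
A group with $\lambda_j=0$ has zero weight and is discarded. Write $\Lambda=\sum_j\lambda_j$ and $\bar x=\sum_j\lambda_jx_j/\Lambda$. A *batch* $\overline\nabla F_i(w)$ is the mean of $\tau_i$ fresh calls at $w$.

**Algorithm 1: Procedure at node $j$ for group $j$, with input $(y,s)$**

1. Put $\tau=\tau_j$, $a_t=\frac{2t}{\tau(\tau+1)}$, $A_t=a_1+\dots+a_t$ and $x_0=z_0=y$.
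2. For $t=1,\dots,\tau$, compute
$$v_t=\frac{A_{t-1}x_{t-1}+a_tz_{t-1}}{A_t},\qquad g_t=Q_j\widehat\nabla F_j(v_t)+s,$$
$$z_t=y-\frac{\sum_{l\le t}a_lg_l}{2\lambda_j(1+A_t)},\qquad x_t=\frac{A_{t-1}x_{t-1}+a_tz_t}{A_t}.$$
3. Return $x_\tau$, the direction $\sum_ta_tg_t$, and a probe that equals $v_t$ with probability $a_t$.

**Algorithm 2: Procedure at the parameter server**

Start with $x_j=z_j=0$ for all groups. For $k=1,\dots,M$:

1. Put $y_j=\frac{k-1}{k+1}x_j+\frac2{k+1}z_j$.
2. *First round.* Collect batches from the samplers and put
$$s_j=\lambda_j(y_j-\bar y)+\frac{\lambda_j}{\Lambda}\Big(\mu\bar y+\sum_{i\text{ sampler}}q_i\overline\nabla F_i(\bar y)\Big).$$
3. *Second round.* Run Algorithm 1 on each $(y_j,s_j)$ to get the new $x_j$ and a direction $g_j$. Let $v$ be the probe of group 1.
4. *Third round.* Add $\sum_{i\text{ follower}}q_i\big(\overline\nabla F_i(v)-\overline\nabla F_1(v)\big)$ to $g_1$.
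5. Replace $z_j$ by $z_j-kg_j/(16\lambda_j)$.

Output $\hat w=Q_0\bar x+\sum_jQ_jx_j$.

An idle node makes one unused call. Each of the $3M$ rounds lasts at most $2T/K$, so (1) holds.

### B. Convergence Analysis

The difference $f_1-Q_1F_1$ need not be convex. The random probe deals with this: it makes the corrected direction an unbiased slope of a lower model of the convex function $f_1+\langle s_1,\cdot\rangle$.

***Lemma 1:*** *Condition on the input $(y,s)$ of group $j$, and put $\phi=f_j+\langle s,\cdot\rangle$. The point $x$ and direction $g$ obtained after step 4 satisfy, for every fixed $u$,*
$$\mathbb E\Big[\phi(x)+\frac{\lambda_j}2\|x-y\|^2+\frac{\|g\|^2}{16\lambda_j}-\langle g,y-u\rangle\Big]\le\phi(u)+\frac{\chi_j^2}{\lambda_j}.$$

*Proof:* See Appendix A. □

***Theorem 2:*** *If $K\ge6$, then for every $q$ and every assignment of roles,*
$$\mathbb EF(\hat w)-F(w^*)\lesssim\sum_jQ_je_j+\frac{\delta R}{\sqrt K}\sum_{i\text{ follower}}q_i+Q_0\frac{\beta R^2}{K^2}+\frac RK\sum_j\omega_j+R\,\Sigma(q).\tag{4}$$

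*Proof:* By Lemma 1, the server performs accelerated descent on a penalized problem with one model per group. For details, see Appendix B. □

### C. Solution to (2)

Let $q$ minimize $\Sigma$. If $R\Sigma(q)\ge\beta R^2$, output $0$, whose error is at most $\beta R^2/2$.

Otherwise $R\Sigma(q)=\mathcal E_{\rm stat}$. In a weighted sum with coefficients in $[0,\delta R]$, replacing $q$ by $p$ then costs at most $\delta R\|q-p\|_1\le\mathcal E_{\rm stat}$. Use the first of the following cases that applies.

1. *$\min_ie_i\ge\beta R^2/K^2$.* Make every node a sampler. Then (4) is $O(\mathcal E_{\rm best}+\mathcal E_{\rm stat})$.
2. *$\delta R/K\ge\beta R^2/K^2$.* Let node 1 have the largest $p_i$. Make it a solver if $e_1\le\beta R^2/K^2$, and make all remaining nodes samplers. There is one group, so $\omega_1=0$. Node 1 is covered by $\mathcal E_{\rm slow}$ and the others by $\mathcal E_{\rm comm}$.
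3. *Otherwise.* Let node 1 have the smallest $e_i$ and make it a solver, so that $Q_1e_1\le\mathcal E_{\rm best}$. Make each other node a solver, follower or sampler according to which of $e_i$, $\delta R/\sqrt K$ and $\beta R^2/K^2$ is least. These nodes are covered by $\mathcal E_{\rm slow}$. The remaining term is $O(\mathcal E_{\rm comm}+\mathcal E_{\rm stat})$, because
$$\sum_j\omega_j\le\delta\sum_i\min\{p_i,1-p_i\}+\delta\|q-p\|_1\le2\delta(1-\max_ip_i)+\delta\|q-p\|_1 .$$

This proves the upper bound of Theorem 1.

## V. Performance Analysis

### A. Setup

The lower bounds hold for $K\ge1$. They use (1) only through the facts that there are at most $K$ rounds and that $\sum_k\max_ic_i\tau_i^k\le T$. We call such schedules *admissible*.

*Definition 1 (Ladder):* Take convex Lipschitz functions $f_i$ on $\mathbb R^D$ with unbiased gradient oracles, and put $f=\sum_ip_if_i$. Take a threshold $\eta>0$ and sets $\emptyset=V_0\subset\dots\subset V_L=\{1,\dots,D\}$, with $V_k=V_L$ for $k>L$. Say that $x$ is *hidden outside* $S$ if $|x_t|<\eta$ for all $t\notin S$. Write $x_S$ for $x$ with those coordinates set to zero. These data form a *ladder with gap $\varepsilon$* if the following hold.

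- **(L1)** For every round, node and level $k$, there are sets $V_k=S_0\subseteq S_1\subseteq\cdots$, which may depend on the oracle noise. If $x$ is hidden outside $S_{\tau-1}$, the answer to the node's $\tau$th call at $x$ is supported on $S_\tau$ and depends on $x$ only through $x_{S_\tau}$.
- **(L2)** Start at level 0. After each round, move to the least level $k'$ such that $V_{k'}$ contains every node's last set. With probability at least $3/4$ over the noise, every admissible schedule ends below level $L$.
- **(L3)** If $x$ is hidden outside $V_{L-1}$, then $f(x)\ge\min f+\varepsilon$.

To verify (L2) we use a counting bound:
$$\text{if each node }i\text{ has }S_\tau\subseteq V_{k+\lceil\tau H/n_i\rceil}\text{ for all }k,\tau,\text{ the final level is at most }K+H.\tag{5}$$
Indeed, a round then adds at most $1+(H/T)\max_ic_i\tau_i$ levels.

***Lemma 2:*** *Suppose a ladder with gap $\varepsilon>0$ has $\beta/2$-smooth losses, divergence at most $\delta$ and variances at most $\sigma_i^2$. If $f$ has a minimizer of norm at most $R/2$, then $\mathcal E\ge\varepsilon/4$.*

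*Proof:* We embed the ladder by a random rotation. For details, see Appendix C. □

### B. Results

***Theorem 3:*** *Even with exact gradients,*
$$\mathcal E\gtrsim\sum_ip_i\min\Big\{\frac{\beta R^2}{n_i^2},\ \frac{\delta R}{\sqrt K}\Big\}.$$

*Proof:* All nodes share a steep convex function containing long chains of coordinates. Each chain is opened by a key, which is revealed only by a small private term at the nodes of one speed class. Those nodes need a whole round to traverse the chain. The private term is not convex, but its sum with the shared function is. For details, see Appendix D. □

***Theorem 4:*** *Let $H\ge K$, $0\le\alpha_i\le\beta R/H^{3/2}$ and $|\alpha_i-\alpha_{i'}|\le\delta$ for all $i,i'$. Suppose each node satisfies $n_i\le2H$ or $\alpha_i\le\sigma_i\sqrt{H/n_i}$. Then*
$$\mathcal E\gtrsim\frac R{\sqrt H}\sum_ip_i\alpha_i .$$

*Proof:* To advance, a node must discover more than half of a large block of coordinates. This is so unlikely within one run of calls that no dependence on $N$ arises. For details, see Appendix E. □

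***Theorem 5:*** *$\mathcal E\gtrsim\mathcal E_{\rm comm}$ and $\mathcal E\gtrsim\mathcal E_{\rm stat}$.*

*Proof:* See Appendix F. □

We now complete the proof of Theorem 1. First apply Theorem 4 with $H=R\sqrt{\beta/\mathcal E_{\rm best}}\ge K$ and all $\alpha_i=\mathcal E_{\rm best}\sqrt H/(2R)$. If $n_i>2H$, then $\beta R^2/n_i^2<\mathcal E_{\rm best}/4$. This forces $\sigma_iR/\sqrt{n_i}\ge\mathcal E_{\rm best}/2$, so the hypotheses hold and $\mathcal E\gtrsim\mathcal E_{\rm best}$.

Next take $H=K$ and $\alpha_i=\min\{\sigma_i\sqrt{K/n_i},\ \delta,\ \beta R/K^{3/2}\}$. This gives
$$\mathcal E\gtrsim\sum_ip_i\min\Big\{\frac{\sigma_iR}{\sqrt{n_i}},\ \frac{\delta R}{\sqrt K},\ \frac{\beta R^2}{K^2}\Big\}.$$
Adding Theorem 3 yields $\mathcal E\gtrsim\mathcal E_{\rm slow}$. Theorem 5 supplies the other two terms.

### C. Applications

*1) Identical Devices:* Let $N\ge2$ equally weighted nodes make $\tau$ calls of variance $\sigma^2$ in each of $K\ge6$ rounds. Take $n_i=K\tau$. This schedule is admissible, and our scheme fits within it. The minimax loss is therefore of order
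$$\frac{\beta R^2}{K^2\tau^2}+\min\Big\{\frac{\beta R^2}{K^2},\ \frac{\sigma R}{\sqrt{K\tau}}+\frac{\delta R}K\Big\}+\min\Big\{\beta R^2,\ \frac{\sigma R}{\sqrt{NK\tau}}\Big\}.$$
At $\delta=0$ this is the rate of [6] without its logarithmic gap.

*2) One Fast and One Slow Node:* Take equal weights, exact gradients and $c_1\le c_2$. For a target $\epsilon$, put $A=R\sqrt{\beta/\epsilon}$ and $B=\delta R/\epsilon$, and suppose $1\le B^2\le A$. By Theorem 1, accuracy $\epsilon$ requires $n_1\gtrsim A$, $K\gtrsim B$, and one of $n_2\gtrsim A$ and $K\gtrsim B^2$. With suitable constants these conditions also suffice. The least sufficient budget with $K\ge6$ is thus
$$T\asymp c_1A+\min\{c_2A+bB,\ (b+c_2)B^2\}.$$
Order $B$ rounds are enough, and so are order $B^2$ slow gradients. But any method with $o(B^2)$ rounds needs $\Omega(A)$ slow gradients, however fast the other node is.

Equal iteration counts already attain $c_2A+bB$. So with $c_1\ll c_2$, the unequal counts advocated in [2] improve the order exactly when $(b+c_2)B^2\ll c_2A$.

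*3) Unequal Sample Counts:* For equal weights and variances, $\min_q\Sigma(q)$ equals $\sigma(\sum_in_i)^{-1/2}$ at $\delta=0$ and $\frac\sigma N(\sum_i1/n_i)^{1/2}$ for large $\delta$. These are the harmonic-mean and arithmetic-mean laws of [12], [13]. In the model (1), $\mathcal E_{\rm stat}$ gives the whole transition between them.

## VI. Conclusion and the Future Work

We determined the best worst-case loss under the AAFL time budget up to universal constants, and attained it by an explicit assignment of roles.

The result has limits. The scheme assumes known parameters and costs that are constant in time, and the lower bounds need large dimension. We use common bounds $\beta$ and $\delta$, whereas [2] estimates one per node. We also do not impose the Lipschitz bound of [2]. Sharp rates under node-specific divergences or a small Lipschitz constant are not settled here.

## Appendix A: Proof of Lemma 1

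Drop the index $j$ from $\lambda,Q,\tau,\sigma$, and translate so that $y=0$. Put $\tilde\phi=QF_j+\langle s,\cdot\rangle$ and $\xi_t=g_t-\nabla\tilde\phi(v_t)$. The point $z_t$ minimizes
$$\Psi_t(z)=\sum_{l\le t}a_l\big[\tilde\phi(v_l)+\langle g_l,z-v_l\rangle\big]+\lambda(1+A_t)\|z\|^2 .$$
By strong convexity of $\Psi_{t-1}$, the minimum values satisfy
$$\Psi_t^*\ge\Psi_{t-1}^*+\lambda\|z_t-z_{t-1}\|^2+a_t\big[\tilde\phi(v_t)+\langle g_t,z_t-v_t\rangle+\lambda\|z_t\|^2\big].$$
Smoothness and convexity give
$$A_t\tilde\phi(x_t)\le A_{t-1}\tilde\phi(x_{t-1})+a_t\big[\tilde\phi(v_t)+\langle\nabla\tilde\phi(v_t),z_t-v_t\rangle\big]+\frac{Q\beta a_t^2}{2A_t}\|z_t-z_{t-1}\|^2 .$$
The last coefficient is at most $2Q\beta/\tau^2\le\lambda/2$. Combining the two displays with Young's inequality,
$$A_t\tilde\phi(x_t)-A_{t-1}\tilde\phi(x_{t-1})+\lambda a_t\|z_t\|^2\le\Psi_t^*-\Psi_{t-1}^*-a_t\langle\xi_t,z_{t-1}-v_t\rangle+\frac{a_t^2\|\xi_t\|^2}{2\lambda}.$$
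Let $B=\sum_ta_t\|z_t\|^2$ and $\tilde g=\sum_ta_tg_t$. Sum over $t$, evaluate $\Psi_\tau^*$, and use $A_\tau=1$ and $\sum_ta_t^2\le2/\tau$. This gives
$$\mathbb E\Big[\tilde\phi(x)+\lambda B+\frac{\|\tilde g\|^2}{8\lambda}\Big]\le\mathbb E\sum_ta_t\big[\tilde\phi(v_t)-\langle\nabla\tilde\phi(v_t),v_t\rangle\big]+\frac{Q^2\sigma^2}{\lambda\tau}.\tag{6}$$

For $j\ne1$, read $\Delta=\nu=0$ in what follows. The function $h=\phi-\tilde\phi$ is $\Delta$-Lipschitz. Jensen's inequality gives $\|x\|^2\le B$. It also gives $A_t\|v_t\|^2\le3B$, because $z_0=0$ and $a_t\le2a_{t-1}$ for $t\ge2$. Since $\sum_ta_t/\sqrt{A_t}\le2$,
$$h(x)-\sum_ta_t\big[h(v_t)-\langle\nabla h(v_t),v_t\rangle\big]\le\Delta\Big(\|x\|+2\sum_ta_t\|v_t\|\Big)\le8\Delta\sqrt B\le\frac{\lambda B}2+\frac{32\Delta^2}\lambda.\tag{7}$$

Given the local run, the correction $g-\tilde g$ has mean $\sum_ta_t\nabla h(v_t)$ and second moment at most $\Delta^2+\nu^2+Q^2\sigma^2/\tau$. Hence $\mathbb Eg=\mathbb E\sum_ta_t\nabla\phi(v_t)$. By convexity of $\phi$,
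$$\mathbb E\sum_ta_t\big[\phi(v_t)-\langle\nabla\phi(v_t),v_t\rangle\big]\le\phi(u)-\langle\mathbb Eg,u\rangle .$$
Add (6) and (7), and use $\|g\|^2\le2\|\tilde g\|^2+2\|g-\tilde g\|^2$. The error terms total at most $(33\Delta^2+\nu^2+2Q^2\sigma^2/\tau)/\lambda\le\chi_j^2/\lambda$. □

## Appendix B: Proof of Theorem 2

Give tuples $X=(x_j)$ the inner product $\sum_j\lambda_j\langle x_j,y_j\rangle$. Define the convex functions
$$\Pi(X)=\frac12\sum_j\lambda_j\|x_j-\bar x\|^2+f_0(\bar x)+\frac\mu2\|\bar x\|^2,\qquad\Phi(X)=\sum_jf_j(x_j)+\Pi(X).$$

*One iteration.* Let $\xi$ be the error in the samplers' estimate of $\nabla f_0(\bar y)$. It has mean zero and $\mathbb E\|\xi\|^2\le\nu^2$. The vector $s_j$ is the $j$th partial gradient of $\Pi$ at $Y$ plus $\lambda_j\xi/\Lambda$. We have $Q_0\beta+\mu\le\Lambda/2$ and $\|X\|^2=\sum_j\lambda_j\|x_j-\bar x\|^2+\Lambda\|\bar x\|^2$. Smoothness and Young's inequality therefore give, for all $X$,
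$$\Pi(X)\le\Pi(Y)+\sum_j\langle s_j,x_j-y_j\rangle+\frac12\|X-Y\|^2+\frac{\|\xi\|^2}\Lambda .$$
If $U$ is fixed before the iteration, convexity gives $\Pi(Y)+\mathbb E\sum_j\langle s_j,u_j-y_j\rangle\le\Pi(U)$. Put $G=(g_j/\lambda_j)$ and sum Lemma 1 over the groups. Conditionally on the past, iteration $k$ satisfies
$$\mathbb E\Big[\Phi(X_k)+\frac{\|G\|^2}{16}-\langle G,Y-U\rangle\Big]\le\Phi(U)+2\sum_j\frac{\chi_j^2}{\lambda_j}.\tag{8}$$

*Telescoping.* Let $W=(w^*,\dots,w^*)$, $\Gamma_k=k(k+1)/32$ and $U=\frac{k-1}{k+1}X_{k-1}+\frac2{k+1}W$. Then $\Gamma_k\Phi(U)\le\Gamma_{k-1}\Phi(X_{k-1})+\frac k{16}\Phi(W)$, and
$$\Gamma_k\langle G,Y-U\rangle=\tfrac12\|Z_{k-1}-W\|^2-\tfrac12\|Z_k-W\|^2+\tfrac{k^2}{512}\|G\|^2 .$$
Since $k^2/512\le\Gamma_k/16$, multiplying (8) by $\Gamma_k$ and summing gives
$$\mathbb E\Phi(X_M)-\Phi(W)\le\frac{16\Lambda R^2}{M^2}+2M\sum_j\frac{\chi_j^2}{\lambda_j}.\tag{9}$$

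*Return to $F$.* The identity $\sum_ip_i(F_i-F)=0$ shows that $F_i-F$ is $\delta\min\{1,(1-p_i)/p_i\}$-Lipschitz. Thus $Q_jF-f_j$ changes by at most $\omega_j\|x_j-\bar x\|$ between $x_j$ and $\bar x$. This also holds for a single group, where $x_1=\bar x$. The function $r=F-\sum_iq_iF_i$ is $\mu R$-Lipschitz. By convexity of $F$,
$$F(\hat w)\le f_0(\bar x)+\sum_jf_j(x_j)+r(\bar x)+\sum_j\omega_j\|x_j-\bar x\| .$$
Now use $\Phi(W)=F(w^*)-r(w^*)+\frac\mu2\|w^*\|^2$ and $r(\bar x)-r(w^*)\le\mu R(\|\bar x\|+R)$. Young's inequality against the quadratic terms of $\Pi$ gives
$$F(\hat w)-F(w^*)\le\Phi(X_M)-\Phi(W)+\sum_j\frac{\omega_j^2}{2\lambda_j}+2\mu R^2 .$$
By (9) and (3), the expected error is at most a constant times
$$\sum_j\Big(\frac{Q_j\beta R^2}{M^2\tau_j^2}+\frac{\chi_jR}{\sqrt M}+\frac{\omega_jR}M\Big)+\frac{Q_0\beta R^2}{M^2}+\mu R^2 .$$
The bounds $M\ge K/12$ and $M\tau_i\ge n_i/24$ turn this into (4). □

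## Appendix C: Proof of Lemma 2

We adapt the embedding of [22], [23]. Let $\rho$ be a common Lipschitz constant of the $f_i$. Put
$$\mu=\min\Big\{\frac\beta4,\frac\varepsilon{R^2}\Big\},\qquad\Gamma=\max\Big\{R,\frac{3\rho}\mu\Big\},\qquad\varphi(w)=\frac w{\sqrt{1+\|w\|^2/\Gamma^2}} .$$
Then $\|\varphi\|<\Gamma$. The Jacobian $J=(I-\varphi\varphi^\top/\Gamma^2)/\sqrt{1+\|w\|^2/\Gamma^2}$ has norm at most 1 and is $3/\Gamma$-Lipschitz.

Let $U$ be a uniformly random $d\times D$ matrix with orthonormal columns, and set
$$F_i(w)=f_i(U^\top\varphi(w))+\tfrac\mu2\|w\|^2 .$$
A call at $w$ returns $J(w)Uo+\mu w$, where $o$ is the ladder's answer at $x=U^\top\varphi(w)$.

*Assumption 1 holds.* Each $F_i$ is a supremum of functions $\langle Uv,\varphi(w)\rangle+\frac\mu2\|w\|^2+\text{const}$ with $\|v\|\le\rho$. These are convex because $3\rho/\Gamma\le\mu$. The smoothness constant is at most $\beta/2+2\mu\le\beta$. Neither the divergence nor the variances increase.

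The given minimizer of $f$ equals $U^\top\varphi(w^\circ)$ for some $\|w^\circ\|\le R$. Since $F$ is coercive, it has a minimizer $w^*$. Comparing with $w^\circ$ gives $\|w^*\|\le R$ and $F(w^*)\le\min f+\varepsilon/2$.

*Coordinates stay hidden.* Condition on the algorithm's random bits and on all oracle noise. Define an *ideal run* in which a node's $\tau$th call in a round uses the answer at $x_{S_\tau}$, restricted to $S_\tau$. This answer involves only the columns of $U$ indexed by $S_\tau$.

Fix a round, a level $k$, a node and an index $\tau$. Consider the event that the round starts at level $k$ and that the node makes a $\tau$th call. This event, and the query $w$ on it, are determined by the columns in $S_{\tau-1}$, because every answer they can depend on involves only those columns.

Given these columns, any other column $U_t$ is uniform on the unit sphere of a subspace of dimension at least $d-D$. Therefore
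$$\Pr\big(|\langle U_t,\varphi(w)\rangle|\ge\eta\big)\le\frac{\Gamma^2}{\eta^2(d-D)} .$$
The same holds for the output and the columns beyond the final level. The number of cases does not depend on $d$. So for large $d$, with probability at least $3/4$, none of these events occurs. By (L1) and induction, the real and ideal runs then coincide.

Together with (L2), this shows that $U^\top\varphi(\hat w)$ is hidden outside $V_{L-1}$ with probability at least $1/2$. In that case (L3) gives $F(\hat w)-F(w^*)\ge\varepsilon/2$. Averaging over $U$ proves the lemma. □

## Appendix D: Proof of Theorem 3

We may assume $\delta>0$. Write $a_+=\max\{a,0\}$.

*Step 1: One speed class.* A block has a key $u\in\mathbb R$, a chain $y\in\mathbb R^m$ and an end $z\in\mathbb R$. Define
$$\ell=\min\Big\{\min_{1\le l\le m}\Big(y_l+1+\frac lm\Big),\ z+3\Big\},\qquad a=(u-1)_++(z-1)_+-2\ell,$$
$$g=a_+,\qquad\xi=\max\{-u,\ -9-(z-1)_+\}.$$

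***Lemma 3:*** *Both $g$ and $g+\xi$ are convex.*

*Proof:* Since $\ell$ is concave, $a$ and $g$ are convex. The sum $g+\xi$ is the maximum of
$$-u,\qquad a-u,\qquad(u-1)_+-2\ell-9,\qquad-9-(z-1)_+ .$$
The first three are convex. Since $\ell\le z+3$, the mean of the first and third is at least $-z-8$, which is at least the fourth. So the fourth can be omitted. □

For $L$ blocks, put
$$G=\sum_kg(u_k,y_k,z_k),\qquad h=\max\Big\{-20L,\ \max_k\big(\xi(u_k,z_k)-10k\big)\Big\}.$$
By Lemma 3, $G$ is convex and $G+h$ is a maximum of convex functions. In the $\ell_\infty$ norm, $g$ is 4-Lipschitz and $h$ is 1-Lipschitz.

Let $r=1/(8m)$, and call a variable *small* if its absolute value is at most $2r$. Comparing the pieces gives three properties.

- **(P1)** If $u,z$ are small and all $y_l\ge-1-r$, then $\ell>0$ and $g=0$.
- **(P2)** If $l<m$ and $y_{l+1},\dots,y_m,z$ are small, then piece $l+1$ of $\ell$ lies below all later pieces. So $g$ depends only on $u,y_1,\dots,y_{l+1}$.
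- **(P3)** If $z_k$ and all later keys are small, then term $k$ of $h$ is at least $-9-10k$, which exceeds all later terms. So $h$ depends only on $u_k$ and on earlier blocks.

*Step 2: Smoothing.* Let $\zeta$ have independent coordinates with density $r^{-1}\cos^2(\pi t/(2r))$ on $[-r,r]$. Write $\bar\phi(x)=\mathbb E\phi(x+\zeta)$. The functions $\bar G$ and $\bar G+\bar h$ are still convex.

***Lemma 4:*** *If $\phi$ is $\rho$-Lipschitz in $\ell_\infty$, then $|d^\top\nabla^2\bar\phi\,d|\le(\pi\rho/r)\|d\|_4^2$ for every vector $d$.*

*Proof:* The scores $s_t=(\pi/r)\tan(\pi\zeta_t/(2r))$ are independent, with mean zero and variance $\pi^2/r^2$. Differentiating the density gives, for complex vectors $d,d'$,
$$|d'^\top\nabla^2\bar\phi(x)\,d|=\big|\mathbb E\big[(d^\top\nabla\phi(x+\zeta))(s^\top d')\big]\big|\le\frac{\pi\rho}r\|d\|_\infty\|d'\|_2 .$$
The Hessian is symmetric, so it has norm at most $\pi\rho/r$ both from $\ell_\infty$ to $\ell_2$ and from $\ell_2$ to $\ell_1$. By the Riesz–Thorin theorem [25], the same bound holds at the midpoint, from $\ell_4$ to $\ell_{4/3}$. Hölder's inequality finishes the proof. □

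*Step 3: All speed classes.* Let $m_0$ be the least positive integer with $\beta R^2/(Km_0)^2\le\delta R/\sqrt K$, and put $m_j=2^jm_0$. Let $j(i)$ be the least $j\ge0$ with $Km_j\ge n_i$. Then
$$\frac{\beta R^2}{(Km_{j(i)})^2}\ge\frac14\min\Big\{\frac{\beta R^2}{n_i^2},\frac{\delta R}{\sqrt K}\Big\}.\tag{10}$$
If $j(i)\ge1$, this follows from the minimality of $j(i)$. If $j(i)=0$ and $m_0\ge2$, it follows from the minimality of $m_0$. In the remaining case it follows from $n_i\ge K$.

Let $J=\max_ij(i)$ and $L=\lfloor2K\rfloor+1$. Each of $L$ blocks now has keys $\upsilon_0,\dots,\upsilon_J$, chain coordinates $x_1,\dots,x_{m_J}$ and an end $z$. Class $j$ cuts the chain into $m_j$ equal intervals $I_{j,l}$ and uses the variables
$$u=2^{j/2}\upsilon_j,\qquad y_l=\frac{\sqrt{m_J}}{|I_{j,l}|}\sum_{t\in I_{j,l}}x_t,\qquad z.$$
Let $\bar G_j,\bar h_j$ be the smoothed functions with $m=m_j$, composed with this linear map. The function
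$$\hat f_i=\sum_{j=0}^J4^{-j}\bar G_j+4^{-j(i)}\bar h_{j(i)}$$
is convex.

We bound its smoothness. For a direction $d$ in one block, with chain part $d_x$, let $d^j$ have entries $|I_{j,l}|^{-1/2}\sum_{t\in I_{j,l}}d_t$. By Lemma 4, the Hessian form of $\hat f_i$ is at most the sum over blocks of
$$40\pi\sum_j4^{-j}m_j\big(2^jd_{\upsilon_j}^2+m_j\|d^j\|_4^2+d_z^2\big).\tag{11}$$
Let $P_j$ be the orthogonal projection onto vectors constant on each $I_{j,l}$, and put $P_{-1}=0$ and $d^{-1}=0$. Halving an interval on which a vector is constant replaces its coefficient by two copies, each divided by $\sqrt2$. Hence
$$\|d^j\|_4\le2^{-1/4}\|d^{j-1}\|_4+\|(P_j-P_{j-1})d_x\| .$$
The increments are orthogonal, so $\sum_j\|d^j\|_4^2\le(1-2^{-1/4})^{-2}\|d_x\|^2$. By (11), $\hat f_i$ is $O(m_0^2)$-smooth, independently of $J$.

*Step 4: Negative coordinates.* Property (P1) needs a lower bound on the chain. Define
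$$\psi(t)=\begin{cases}t,&t\ge-\frac12,\\ t+\frac12(t+\frac12)^2,&-\frac32\le t\le-\frac12,\\-1,&t\le-\frac32.\end{cases}$$
Let $\Theta$ replace each chain coordinate $x_t$ by $\psi(\sqrt{m_J}x_t)/\sqrt{m_J}$ and leave the others unchanged. With $\kappa=4m_0/\sqrt{m_J}$, define
$$f_i(x)=\hat f_i(\Theta x)+\kappa\sum_{t\text{ chain}}\big((\Theta x)_t-x_t\big).$$
The chain derivatives of $\hat f_i$ lie in $[-\kappa,0]$, because $2\sum_j4^{-j}m_j/\sqrt{m_J}\le\kappa$. So $\hat f_i+\kappa\sum_tx_t$ is convex and nondecreasing in the chain coordinates. As $\psi$ is convex, $f_i$ is convex.

Since $0\le\psi'\le1$ and $\psi'$ is 1-Lipschitz, the smoothness constant grows by at most $\kappa\sqrt{m_J}=4m_0$. The $f_i$ are Lipschitz. They differ only in the terms $4^{-j}\bar h_j$, which are 1-Lipschitz, so the divergence is at most 2.

*Step 5: The ladder.* Use exact gradients. Let $V_k$ consist of the first $k$ blocks, and take $\eta=1/(8m_J^{3/2})$. A class variable formed from hidden coordinates stays small after $\zeta$ is added. Hidden coordinates contribute nothing to the last sum in $f_i$.

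From $V_k$, a node of class $j$ adds the following parts of block $k+1$, one per call: the key $\upsilon_j$, the intervals $I_{j,1},\dots,I_{j,m_j}$, and the rest of the block. It then repeats with the next block.

Before each of these calls, the end of block $k+1$, its other keys, and all later blocks are hidden. By (P1), the later blocks contribute zero to every $\bar G_{j'}$. Block $k+1$ also contributes zero for $j'\ne j$, and for $j'=j$ before the first call. By (P2) and (P3), the remaining terms depend only on the next set in the list. This proves (L1).

A level takes $m_{j(i)}+2\ge n_i/K$ calls. So (5) with $H=K$ gives (L2).

Consider the point at which every class variable equals $20L$. There all $\bar G_j$ and the last sum in $f_i$ vanish, and all $\bar h_j=-20L$. Each of these terms is at its minimum, so this point minimizes $f$. Its norm is at most $40L^{3/2}$. If $z_L$ is hidden, then $\bar h_j\ge-9-10L\ge-19L$. Thus (L3) holds with gap $L\sum_ip_i4^{-j(i)}$.

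*Step 6: Scaling.* Replace $f_i$ by $\alpha\gamma f_i(\cdot/\gamma)$ and $\eta$ by $\gamma\eta$, where
$$\gamma=\frac R{80L^{3/2}},\qquad\alpha=\frac{\theta\beta R}{m_0^2K^{3/2}}\le\theta\delta .$$
For a small universal $\theta>0$, Lemma 2 applies. It gives $\mathcal E\gtrsim\sum_ip_i\beta R^2/(Km_{j(i)})^2$, and (10) completes the proof. □

## Appendix E: Proof of Theorem 4

Take $L=\lfloor3H\rfloor+1$ blocks $x^{(k)}\in\mathbb R^m$, and let $V_k$ consist of the first $k$ blocks. The even integer $m$ and the threshold $\eta\le1/(Lm)$ are chosen below. Define
$$C(y)=\min_{|I|=m/2}\frac2{\sqrt m}\sum_{t\in I}y_t,\qquad\phi(x)=-\min\Big\{11L,\ \min_k\big(C(x^{(k)})+8k\big)\Big\}.$$
The function $\phi$ is convex and $\sqrt2$-Lipschitz. So is its Moreau envelope $\bar\phi(x)=\min_z\{\phi(z)+\frac12\|z-x\|^2\}$, which is 1-smooth and lies between $\phi-1$ and $\phi$. The minimizing $z$ is within $\sqrt2$ of $x$.

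The point with all coordinates $11L/\sqrt m$ minimizes $\bar\phi$, with value $-11L$ and norm $11L^{3/2}$. If the last block is hidden, then $\bar\phi\ge-8L-2\ge-10L$.

*Locality.* Suppose at least half of block $k+1$, and every later block, is hidden. Within distance 2 of $x$, we have $C<4$ on block $k+1$ and $C>-4$ on later blocks. The later pieces are therefore inactive there, and deleting them does not change the minimizing $z$. Hence $\nabla\bar\phi(x)$ is supported on $V_{k+1}$ and is determined by $x_{V_{k+1}}$.

*Oracles.* Put $\kappa_i=\lceil n_i/(2H)\rceil$. If $\kappa_i=1$, use exact gradients and $S_\tau=V_{k+\tau}$.

Otherwise, let $\tilde x$ be $x$ with all entries smaller than $\eta$ in absolute value set to zero. Draw independent bits $B_t$ with mean $1/(4\kappa_i)$ and a further independent bit $B'$ with mean $\eta$. With $\odot$ denoting the coordinatewise product, return
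$$4\kappa_i\,B\odot\nabla\bar\phi(\tilde x)+\frac{B'}\eta\big(\nabla\bar\phi(x)-\nabla\bar\phi(\tilde x)\big).$$
This is unbiased, with variance at most $8\kappa_i+Lm\eta\le9n_i/H$.

*The ladder.* Cut such a node's potential calls in each round into runs of length $\kappa_i$. A run *hits* coordinate $t$ if $B_t=1$ in one of its calls. Coordinates are hit independently, each with probability at most $1/4$. By Hoeffding's inequality, a run hits more than half of a given block with probability at most $e^{-m/8}$.

The numbers of potential calls and of blocks do not depend on $m$ or $\eta$. Choose $m$ large and then $\eta$ small. With probability at least $3/4$, every $B'$ is zero and no run hits more than half of any block. Off this event, set $S_\tau=V_L$ for $\tau\ge1$.

On the event, a run that starts from $V_k$ adds the coordinates of block $k+1$ as they are hit, and its last call completes the block. If $x$ is hidden outside the current set, then $\tilde x$ is supported on that set and determined by those coordinates. Locality then gives (L1). By (5) with $2H$ in place of $H$, the final level is at most $K+2H<L$, which gives (L2).

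*Scaling.* Take $f_i=\theta\alpha_i\gamma\bar\phi(\cdot/\gamma)$ with $\gamma=R/(22L^{3/2})$, and scale the oracles and $\eta$ accordingly. For a small universal $\theta$, the hypotheses on the $\alpha_i$ give the smoothness, divergence and variance bounds of Lemma 2. The gap is $\theta\gamma L\sum_ip_i\alpha_i\gtrsim RH^{-1/2}\sum_ip_i\alpha_i$. □

## Appendix F: Proof of Theorem 5

*Communication.* Assume $N\ge2$. Place the nodes one by one into the lighter of two sets. The two weights end at most $\max_ip_i$ apart, so the lighter set has weight $P\in[(1-\max_ip_i)/2,\,1/2]$.

Let $L=\lfloor K\rfloor+1$ and fix $x_0=3L$. For $A$ the set of odd or of even indices in $\{1,\dots,L\}$, define on $\mathbb R^L$
$$\phi_A(x)=\max_{v\ge0,\ \|v\|\le\sqrt L}\ \sum_{k\in A}\Big[v_k(x_{k-1}-x_k-1)-\frac{v_k^2}2\Big].$$
It is convex, nonnegative, 2-smooth and $\sqrt{2L}$-Lipschitz. Give $\phi_{\rm odd}$ to the lighter set and $\frac P{1-P}\phi_{\rm even}$ to the other, with exact gradients.

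Then $f=P(\phi_{\rm odd}+\phi_{\rm even})$ vanishes at $(3L,\dots,3L)$. If $|x_L|<1/2$, taking all $v_k=1$ gives $f(x)\ge PL$.

Take $\eta=1/2$ and $V_k=\{1,\dots,k\}$. If $x$ is hidden outside $V_k$, the terms beyond $k+1$ are inactive. No node owns two consecutive terms, so a round adds at most one level. We thus have a ladder with gap $PL$.

Scale as in Step 6 of Appendix D, with $\gamma=R/(6L^{3/2})$ and $\alpha=\theta\min\{\beta R/L^{3/2},\delta/\sqrt L\}$. Lemma 2 gives $\mathcal E\gtrsim\mathcal E_{\rm comm}$.

*Estimation.* Let $\Sigma^*=\min_q\Sigma(q)$, which we may assume positive. Write both norms in $\Sigma$ as maxima of linear forms, and exchange minimum and maximum:
$$\Sigma^*=\max_{\|u\|\le1,\ \|r\|_\infty\le\delta}\Big[\langle p,r\rangle+\min_i\Big(\frac{u_i\sigma_i}{\sqrt{n_i}}-r_i\Big)\Big].$$
At a maximizer, call the inner minimum $t$. The numbers $(t+r_i)_+$ are at most $|u_i|\sigma_i/\sqrt{n_i}$, differ by at most $2\delta$, and have $p$-mean at least $\Sigma^*$. Multiply them by a factor at most $1/2$ to obtain numbers $m_i$ with $p$-mean $\bar m=\frac12\min\{\Sigma^*,\beta R\}$.

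In dimension one, consider
$$F_i^\pm(w)=\frac{\bar m}{2R}w^2\mp m_iw,$$
with Gaussian gradient noise of variance $\sigma_i^2$. Both instances satisfy Assumption 1, with minimizers $\pm R$. Node $i$ makes at most $n_i$ calls, and $m_i=0$ if $\sigma_i=0$. So the relative entropy between the two transcripts is at most $\sum_{i:\sigma_i>0}2n_im_i^2/\sigma_i^2\le1/2$.

By Pinsker's inequality, their total variation distance is at most $1/2$. On one of the instances, the output is therefore at distance at least $R$ from the minimizer with probability at least $1/4$. Hence $\mathcal E\ge\bar mR/8=\mathcal E_{\rm stat}/16$. □

## References

[1] B. McMahan *et al.*, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[2] J. Cheng, P. Luo, N. Xiong, and J. Wu, "AAFL: Asynchronous-adaptive federated learning in edge-based wireless communication systems for countering communicable infectious diseases," *IEEE J. Sel. Areas Commun.*, 2022, doi: 10.1109/JSAC.2022.3211564.

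[3] S. Wang *et al.*, "Adaptive federated learning in resource constrained edge computing systems," *IEEE J. Sel. Areas Commun.*, vol. 37, 2019.

[4] J. Wang *et al.*, "Tackling the objective inconsistency problem in heterogeneous federated optimization," in *Proc. NeurIPS*, 2020.

[5] D. Pasechnyuk-Vilensky and M. Takáč, "Heterogeneous-horizon exact-weight local SGD," 2026, arXiv:2604.24463.

[6] B. Woodworth, B. Bullins, O. Shamir, and N. Srebro, "The min-max complexity of distributed stochastic convex optimization with intermittent communication," in *Proc. COLT*, 2021.

[7] B. Woodworth, K. K. Patel, and N. Srebro, "Minibatch vs local SGD for heterogeneous distributed learning," in *Proc. NeurIPS*, 2020.

[8] K. K. Patel *et al.*, "What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity," 2026, arXiv:2607.14731.

[9] K. K. Patel *et al.*, "The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication," in *Proc. COLT*, 2024.

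[10] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *Proc. NeurIPS*, 2015.

[11] J. Zhang and P. Jaillet, "Multi-timescale primal dual hybrid gradient with application to distributed optimization," 2025, arXiv:2506.15387.

[12] A. Tyurin and P. Richtárik, "Optimal time complexities of parallel stochastic optimization methods under a fixed computation model," in *Proc. NeurIPS*, 2023.

[13] A. Tyurin, "Bridging the gap between homogeneous and heterogeneous asynchronous optimization is surprisingly difficult," 2026, arXiv:2609.17483.

[14] A. Fradin, P. Richtárik, and A. Tyurin, "Local SGD and federated averaging through the lens of time complexity," 2025, arXiv:2509.23207.

[15] D. Kovalev *et al.*, "Optimal gradient sliding and its application to distributed optimization under similarity," 2022, arXiv:2205.15136.

[16] G. Lan, "An optimal method for stochastic composite optimization," *Math. Program.*, vol. 133, 2012.

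[17] L. Xiao, "Dual averaging methods for regularized stochastic learning and online optimization," *J. Mach. Learn. Res.*, vol. 11, 2010.

[18] G. Lan and Y. Ouyang, "Accelerated gradient sliding for structured convex optimization," 2016, arXiv:1609.04905.

[19] H. Li, C. Fang, W. Yin, and Z. Lin, "Decentralized accelerated gradient methods with increasing penalty parameters," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[20] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[21] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Proc. NeurIPS*, 2016.

[22] Y. Carmon, J. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.

[23] Y. Arjevani *et al.*, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, vol. 199, 2023.

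[24] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *J. Complexity*, vol. 31, 2015.

[25] J. Bergh and J. Löfström, *Interpolation Spaces: An Introduction*. Springer, 1976, Theorem 1.1.1.
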